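\documentclass[aps,twocolumn,nofootinbib]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Equations of State for Congestion in Random Scale-Free Networks with Finite Variance or Pruned Hubs}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the fraction $\theta$ of packets that remain stuck in a network of identical first-in-first-out routers with unlimited buffers, when each of the $N$ nodes inserts packets at rate $\gamma$ for uniformly chosen destinations. For every network and static protocol we prove that $\theta\le 1-e^{-\theta\gamma/\gamma_c}$, where $\gamma_c$ is the congestion threshold, and that $|d\theta/d\ln\gamma|\le2$. We then determine the large-$N$ limit of $\theta$ for the configuration model with degree exponent $\lambda$ and minimum degree at least three, breaking ties between routes at random. For shortest path routing and $\lambda>3$, the limit solves $\theta=1-\exp[-(\theta\gamma/\gamma_{SP})^{(\lambda-3)/(\lambda-1)}]$, with an explicit scale $\gamma_{SP}\propto(\ln N)^{-(\lambda-1)/(\lambda-3)}$ that is much larger than $\gamma_c$. For hub avoidance with a large fixed degree cutoff and any $\lambda>2$, the same equation holds with exponent one. This is exact if only the pairs that can avoid the hubs communicate, and otherwise holds up to an error that vanishes as the cutoff grows. The scale for hub avoidance is within a factor $O((\ln\ln N)^2)$ of the largest throughput of any static protocol.
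\end{abstract}

\maketitle

A packet network does not stop working when its busiest router falls behind. One queue starts to grow, but most packets never visit it. As the demand rises, more routers saturate, and more of the network's effort goes into packets that will get stuck further along. Eventually the useful throughput can collapse, as it did on the Internet in 1986 \cite{Jacobson}. In a large network the first growing queue and the collapse may occur at very different loads.

Most of the theory concerns the first of these events. It occurs at an insertion rate $\gamma_c$ fixed by the largest node betweenness \cite{Guimera}. Sreenivasan, Cohen, L\'opez, Toroczkai and Stanley \cite{Source} bounded $\gamma_c$ by means of vertex separators and proposed a hub avoidance (HA) protocol, and other protocols that raise $\gamma_c$ were found numerically \cite{Yan,Danila}. The second event is described by the order parameter $\theta(\gamma)$, the fraction of the inserted traffic that accumulates in the network \cite{Arenas}. Ref.~\cite{Source} simulated $\theta(\gamma)$ for HA and for shortest path (SP) routing, and deferred a theory of HA. A mean-field calculation of $\theta$ exists for packets that perform random walks \cite{DeMartino}, and for fixed routes there are $N$ coupled balance equations that can be solved numerically \cite{Sole}. We know of no derivation of the large-$N$ curve for either protocol. This leaves two questions: (1) How abruptly can a statically routed network jam? and (2) At what rate, and by what law, does a scale-free network lose a finite fraction of its traffic?

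For identical first-in-first-out (FIFO) routers with unlimited buffers, our answers involve a single family of curves. For $\alpha>0$ and $0<\beta\le1$, let $\Theta_\beta(\alpha)$ be the largest solution in $[0,1)$ of
\begin{equation}
\theta=1-\exp[-(\alpha\theta)^\beta]. \label{eos}
\end{equation}
Thus $\Theta_1$ is the relative size of the Erd\H{o}s--R\'enyi giant component, and vanishes for $\alpha\le1$. For $\beta<1$ the curve is positive at every $\alpha$.

In this Letter we first show that $\Theta_1(\gamma/\gamma_c)$ bounds $\theta(\gamma)$ for every network and static protocol. Our main results concern random scale-free networks of minimum degree at least three, with ties between routes broken at random. For degree exponent $\lambda>3$, SP routing follows $\Theta_\beta$ with $\beta=(\lambda-3)/(\lambda-1)$. For every $\lambda>2$, HA with a large fixed cutoff follows $\Theta_1$, up to an explicit error caused by the pairs that cannot avoid the hubs. We find the scale of $\gamma$ in both cases. We do not determine the SP curve for $\lambda\le3$.

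{\em The Congested Phase.}
We use the dynamics of Ref.~\cite{Source}, started with empty queues. In each time step every node creates a packet with probability $\gamma$, addressed to a uniformly chosen other node, and forwards the packet at the head of its queue. Simultaneous arrivals may be queued in any order. A static protocol divides the traffic of each ordered pair, in fixed proportions, among one or more self-avoiding routes. Let $a_r$ be the rate of route $r$, and let $a=\sum_ra_r$, which is $N\gamma$ when all pairs communicate. If $n(t)$ packets are present at time $t$, then $\theta=\lim_{t\to\infty}n(t)/(at)$. The betweenness $b_v$ counts, with the same proportions, the ordered pairs whose packets $v$ forwards, and $\gamma_c=(N-1)/\max_vb_v$.

Suppose that node $v$ passes on a fraction $e^{-y_v}$ of its input, where $y_v\ge0$. If $v_1,\dots,v_n$ are the forwarding nodes of route $r$, its flow after $j$ of them is
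\[
f_{r,j}=a_r\exp(-y_{v_1}-\dots-y_{v_j}).
\]
Write $f_r=f_{r,n}$ for the delivered flow. The inflow of $v$ is $I_v=\sum_{(r,j):v_j=v}f_{r,j-1}$ and its outflow is $O_v=e^{-y_v}I_v$. The undelivered fraction $\theta[y]=1-\sum_rf_r/a$ satisfies
\begin{equation}
a\,\theta[y]=\sum_v(e^{y_v}-1)O_v. \label{loss}
\end{equation}
The balance equations are
\begin{equation}
e^{y_v}=\max(1,I_v)\quad\text{for all }v. \label{bal}
\end{equation}
They have a solution by Brouwer's theorem, because $I_v\le a$. Equations of this kind appear in Ref.~\cite{Sole}, and Khanin {\em et al.} \cite{Khanin} studied the uniqueness of such steady flows on reentrant lines. We need to know that they describe the packet dynamics. This follows from Bramson's entropy method \cite{Bramson}, applied with the flows $f_{r,j}$ as reference rates.

{\bf Proposition.} {\em If $y$ solves (\ref{bal}), then $\theta$ exists and equals $\theta[y]$ almost surely.}

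{\em Proof.} Omit the routes with $a_r=0$. Let $F_{r,j}(t)$ count the packets of route $r$ that have been forwarded at least $j$ times by time $t$. Rescale time and all counts by a factor tending to infinity. By the strong law and the Arzel\`a--Ascoli theorem, almost surely every sequence of factors has a subsequence along which the counts converge locally uniformly to Lipschitz functions, with $F_{r,0}(t)=a_rt$. It suffices to show that each such limit has $F_{r,n}(t)=f_rt$.

Fix $v$. Its classes are the pairs $c=(r,j)$ with $v_j=v$. They have arrivals $X_c=F_{r,j-1}$ and departures $Y_c=F_{r,j}$, with totals $X\ge Y$. We have $\dot Y\le1$, and $\dot Y=1$ when $X>Y$. Let $\Gamma_c(m)$ be the rescaled number of class $c$ packets among the first $m$ to join the queue. The FIFO rule gives $X_c=\Gamma_c\circ X$ and $Y_c=\Gamma_c\circ Y$. Put
\begin{align*}
\phi(u|f)&=u\ln(u/f)-u+f\ge0,\\
h&=\sum_c\Gamma_c'\ln(\Gamma_c'I_v/f_{r,j-1})\ge0.
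\end{align*}
The chain rule gives
\begin{align*}
\int_0^t\sum_c\phi(\dot X_c|f_{r,j-1})&=\int_0^{X(t)}h+\int_0^t\phi(\dot X|I_v),\\
\int_0^t\sum_c\phi(\dot Y_c|f_{r,j})&=\int_0^{Y(t)}h+\int_0^t\phi(\dot Y|O_v).
\end{align*}
The second line is at most the first. Indeed $O_v=\min(1,I_v)$, and $\phi$ decreases as either argument moves toward the other, so $\phi(\min(1,u)|O_v)\le\phi(u|I_v)$. On the set $\{X=Y\}$ we have $\dot X=\dot Y\le1$ almost everywhere. On each maximal interval of $\{X>Y\}\cap[0,t]$ the average of $\dot X$ is at least $1$, and Jensen's inequality applies.

Now sum over $v$. The terms with $0<j<n$ cancel and those with $j=0$ vanish. Hence $\sum_r\int_0^t\phi(\dot F_{r,n}|f_r)\le0$, which forces $\dot F_{r,n}=f_r$. $\Box$

{\em A Bound for All Networks.}
Next we show that there is a limit, independent of the network, on how fast congestion can spread.

{\bf Theorem 1.} {\em For every connected network, every static protocol and all $\gamma,\gamma'\in(0,1]$,}
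\[
\theta(\gamma)\le\Theta_1(\gamma/\gamma_c),\qquad
|\theta(\gamma)-\theta(\gamma')|\le2\left|\ln\frac{\gamma}{\gamma'}\right|.
\]

{\em Proof.} Let $y$ solve (\ref{bal}) and put $\alpha=\gamma/\gamma_c$. Since $O_v=1$ whenever $y_v>0$, Eq.~(\ref{loss}) gives
\begin{equation}
\sum_vy_v\le\sum_v(e^{y_v}-1)=a\theta. \label{sumy}
\end{equation}
The average of $y_{v_1}+\dots+y_{v_n}$ over the inserted traffic is $a^{-1}\sum_vy_v\gamma b_v/(N-1)\le\alpha\theta$. By Jensen's inequality $1-\theta\ge e^{-\alpha\theta}$, which is the first claim.

For the second, consider the vector of square roots of the flows entering a node. By (\ref{bal}), the square roots of the flows leaving it are the Euclidean projection of this vector onto the unit ball. Projection does not increase distances. Apply this to solutions for two sets of rates $a_r$ and $a'_r$, sum over the nodes, and cancel the intermediate terms:
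\begin{equation}
\sum_r\big(\sqrt{f_r}-\sqrt{f'_r}\big)^2\le\sum_r\big(\sqrt{a_r}-\sqrt{a'_r}\big)^2. \label{contr}
\end{equation}
With $s=\sqrt\gamma$ and $u=\sqrt{1-\theta}$, the triangle inequality now shows that $su$ is a 1-Lipschitz function of $s$. Therefore $|d\theta/d\ln\gamma|=u|s\,du/ds|\le u(1+u)\le2$ almost everywhere. $\Box$

The first bound cannot be improved. On the complete graph with $N$ prime, route each pair along the arithmetic progression modulo $N$ that has $m<N$ steps. For $\alpha>1$, Eq.~(\ref{bal}) has a constant solution $y>0$, and it gives $1-\theta=(1+\alpha\theta/m)^{-m}$. This approaches the bound as $m\to\infty$.

The second bound shows that no sequence of statically routed networks develops a jump in $\theta$ as a function of $\ln\gamma$. Such jumps are seen with traffic-aware routing \cite{Echenique,DeMartino}. We will also use a further consequence of (\ref{contr}): {\em withdrawing a fraction $\eps$ of the traffic changes $\theta$ by $O(\sqrt\eps)$.}

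{\em Scale-Free Networks.}
Draw $N$ degrees $k_v$ independently from a law $P$ on $\{3,4,\dots\}$ with $P(k)\sim c_0k^{-\lambda}$, $\lambda>2$, adding one half-edge if their sum is odd. Pair the half-edges uniformly at random. The resulting multigraph is connected with high probability (whp) \cite{Book}. Ties between shortest paths are broken uniformly and independently, either for each packet or once for each pair of nodes.

For any degree law, write
\[
\mu=\langle k(k-1)\rangle,\qquad \nu_0=\mu/\langle k\rangle,\qquad \bar\ell=\ln N/\ln\nu_0 .
\]

{\bf Theorem 2.} {\em Let $\lambda>3$ and $\beta=(\lambda-3)/(\lambda-1)$. Using the law $P$, define
\[
\gamma_{SP}=\frac{\mu}{\bar\ell\,\kappa_0^2},\qquad
\kappa_0^{\lambda-3}=\frac{2c_0\bar\ell}{\mu(\lambda-1)(\lambda-3)} .
\]
Under SP routing, $\theta(\alpha\gamma_{SP})\to\Theta_\beta(\alpha)$ in probability for every fixed $\alpha>0$.}

The limit is positive for every $\alpha$, so $\gamma_c/\gamma_{SP}\to0$ in probability. It behaves as $\alpha^{(\lambda-3)/2}$ for small $\alpha$. The network therefore delivers almost all of its traffic at rates that exceed $\gamma_c$ by a diverging factor.

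For HA, fix a cutoff $K$ and prune the graph by deleting all edges at nodes of degree above $K$. Pairs that remain connected use shortest paths of the pruned graph. The other pairs use shortest paths of the whole graph. As in Ref.~\cite{Source}, the hubs form a fixed fraction of the nodes.

The {\em pruned law} is obtained by drawing $k$ from $P$, replacing it by $0$ if $k>K$, and otherwise keeping each half-edge with probability $\sum_{j\le K}jP(j)/\sum_jjP(j)$. Consider the branching process whose offspring number is a size-biased pruned degree minus one. Let $W$ be the limit of its generation sizes from one ancestor, normalized to have mean one. With $k$ drawn from the pruned law and independent copies $W_1,\dots,W_k$, put
\[
Z=\sum_{e\ne e'}W_eW_{e'},\qquad g=\Prob\Big(\sum_eW_e>0\Big).
\]
Let $z_N=\inf\{z:\Prob(Z>z)\le1/\ln N\}$.

{\bf Theorem 3.} {\em Let $\lambda>2$. Fix $K$ such that $P(K)>0$ and the pruned law has $\nu_0>1$. Using the pruned law, define $\gamma_{HA}=\mu/(g^2z_N\bar\ell)$. Then
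\[
\gamma_{HA}^{-1}\asymp\ln N\,(\ln\ln N)^{2-2\ln\nu_0/\ln(K-1)} .
\]
Under HA routing with $\gamma=\alpha\gamma_{HA}$ and $\alpha>0$ fixed, the following hold.

(a) If only the pairs connected in the pruned graph communicate, each at rate $\gamma/(N-1)$, then $\theta\to\Theta_1(\alpha)$ in probability.

(b) If all pairs communicate, then whp $|\theta-\Theta_1(\alpha)|\le4\sqrt{1-g^2}$. Moreover $g\to1$ as $K\to\infty$.}

The proofs have two ingredients. One is a criterion that lets us replace the solution of (\ref{bal}) by a guess. The other is an accurate local formula for the traffic through a node.

{\em Approximate Solutions.}
The criterion does not depend on the size of the network or on the lengths of the routes.

{\bf Lemma 1.} {\em Take trial values $\Lambda_v\ge1$. Let $I'_v$ and $\theta'$ be the inflows and the undelivered fraction for $y'_v=\ln\Lambda_v$, and let $\vartheta=a^{-1}\sum_v(\Lambda_v-1)$. Suppose that, for some $\eps\le1$,
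\begin{equation}
\sum_v\big(I'_v-(1+\eps)\Lambda_v\big)_+\le\eps a,\qquad \vartheta\le\theta'+\eps . \label{cert}
\end{equation}
Then $\theta$, $\theta'$ and $\vartheta$ differ by at most an absolute constant times $\sqrt\eps$.}

{\em Proof.} Raise $\Lambda_v$ to $\Lambda''_v=\max(\Lambda_v,I'_v/(1+\eps))$, and mark the resulting quantities with two primes. All flows decrease, so $O''_v\le1+\eps$. By (\ref{loss}) and (\ref{cert}),
\[
\vartheta-\eps\le\theta'\le\theta''\le(1+\eps)\vartheta''\le(1+\eps)(\vartheta+\eps).
\]
These numbers therefore differ by $O(\eps)$.

Let $y$ solve (\ref{bal}). On a given route let $d_j=y_{v_j}-y''_{v_j}$ and $S_j=d_1+\dots+d_j$, and let $f_j(t)$ be its flows for $y''+t(y-y'')$. Since $f_j$ is nonincreasing in $j$, summation by parts gives
\begin{align*}
-\frac{d}{dt}\sum_jd_jf_j&=\sum_jd_jS_jf_j\\
&\ge\frac12\sum_j(S_j^2-S_{j-1}^2)f_j\ge\frac12S_n^2f_n .
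\end{align*}
The integral of $S_n^2f_n$ over $0\le t\le1$ is $S_n(f''_r-f_r)\ge(f''_r-f_r)^2/a_r$. Summing over routes and using the Cauchy--Schwarz inequality,
\[
\frac a2(\theta-\theta'')^2\le\sum_v(y_v-y''_v)(O''_v-O_v).
\]
Now $O_v\le1$, with equality if $y_v>0$, and $y''_v\le\Lambda''_v-1$. So the right side is at most
\[
\eps\sum_vy_v+\sum_v(\Lambda''_v-1)(1+\eps-O''_v).
\]
By (\ref{sumy}) and (\ref{loss}), this is at most $\eps a+a[(1+\eps)\vartheta''-\theta'']=O(\eps a)$. $\Box$

{\em The Traffic Through a Node.}
We now fix the degrees and treat both theorems together. Assume that the empirical degree law converges to a law with $\nu_0>1$, whose branching process has survival probability $g$, defined as above. Assume that the fraction of connected pairs tends to $g^2$ in probability. Assume finally that
\begin{equation}
\sum_vk_v^{2+\sigma}=O(N),\qquad\sum_{k_v>D}k_v^2=o(N/\ln N) \label{deg}
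\end{equation}
for some $\sigma>0$ and some $D\le(\ln N)^{O(1)}$.

Let $L=\sum_vk_v$. A {\em wedge} is an ordered pair of distinct half-edges at one node. Let $\nu L$ be the number of wedges at nodes of degree at most $D$, so that $\nu\to\nu_0$. Put
\[
\ell=\lfloor\ln N/\ln\nu\rfloor,\qquad\rho=\lceil(\ln\ln N)^2\rceil,\qquad R=\rho^2 .
\]
We call a quantity {\em negligible} if it is smaller than every negative power of $\ln N$ for large $N$. For constants $c,C>0$, the quantity $\nu^{-c\rho}$ is negligible and $\nu^{C\rho}=N^{o(1)}$.

A path $\pi$ of length $n$ has distinct nodes $\pi_0,\dots,\pi_n$, and is specified by two half-edges and $n-1$ wedges. Fix a large integer $A$; constants $C$ may depend on it. Call $\pi$ {\em admissible} if $|n-\ell|\le A$ and all its degrees are at most $D$. The expected number of admissible paths in the graph is $O(N^2)$. If $\pi$ is present and is one of $m$ shortest paths between its ends, let $w(\pi)=1/m$. Otherwise let $w(\pi)=0$. Write $T$ for the sum of $w(\pi)$ over admissible paths.

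We will use the following first-moment counts. {\em Plant} a forest $H$, that is, condition on its edges, and suppose that its nodes have $N^{o(1)}$ half-edges in total. Isolated nodes are allowed. Any $j=O(\ell)$ further compatible edges are present with probability $(1+O(N^{-1/2}))L^{-j}$. A path that meets $H$ consists of stretches inside $H$, at most two {\em tails}, and {\em bridges}. A bridge uses no edge of $H$ and touches $H$ exactly at its two ends.

By (\ref{deg}), there are $\nu L(1+o(1/\ell))$ wedges altogether. So for $j\le2\ell$ the expected number of tails of length $j$ from a given half-edge is at most $C\nu^j$. The expected number of bridges of length $j$ between two given half-edges is at most $C\nu^j/N$. These bounds multiply over disjoint pieces. A stretch is determined by its ends, so each bridge costs a factor $N^{-1+o(1)}$. Among paths of length at most $\ell+A$, therefore,
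\begin{equation}
\begin{aligned}
\E\,\#\{\text{paths meeting }H\}&\le N^{1+o(1)},\\
\E\,\#\{\text{paths with a bridge}\}&\le N^{o(1)} .
\end{aligned}\label{count}
\end{equation}

If partners of half-edges are drawn with replacement, and nodes of degree above $D$ have no offspring, exploring the graph gives a branching process of mean $\nu$. Let $W^{(j)}$ be the size of generation $j$, from one half-edge, divided by $\nu^j$. By the Marcinkiewicz--Zygmund inequality, independent centered variables with bounded $(1+\sigma)$th moments satisfy
\begin{equation}
\E|X_1+\dots+X_m|^{1+\sigma}\le Cm^{\max(1,(1+\sigma)/2)} . \label{mz}
\end{equation}
Conditioning on generation $j$ gives $\|W^{(j+1)}-W^{(j)}\|\le Ce^{-cj}\|W^{(j)}\|$ in $L^{1+\sigma}$. Hence, in this norm and uniformly in $N$,
\begin{equation}
\|W^{(j)}\|\le C,\qquad\|W^{(j+1)}-W^{(j)}\|\le Ce^{-cj}. \label{mom}
\end{equation}

The next fact is a form of the tightness of typical distances \cite{HHM}. We include the standard argument because the pruned degrees are not independent.

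{\bf Lemma 2.} {\em For every $\eps>0$ there is an $A$ such that $\Prob(T\ge(1-\eps)g^2N^2)\ge1-\eps$ for large $N$.}

{\em Proof.} The expected number of paths shorter than $\ell-A$ is $O(\nu^{-A}N^2)$, uniformly in $A$. By (\ref{deg}), the expected number of paths of length at most $\ell+A$ that contain a degree above $D$ is $o(N^2)$. It remains to show that few connected pairs are farther apart than $\ell+A$.

Explore from two random nodes, stopping at degrees above $D$. For $\lfloor\ell/3\rfloor$ generations the explorations agree whp with two independent branching processes. By (\ref{mom}), their normalized sizes converge in law to the martingale limits of the limiting process. These are positive on survival \cite{AN}, hence with probability $g$ each.

While the generations have between $N^{1/4}$ and $N^{3/5}$ half-edges, each pairing contributes $\nu+O(N^{-1/3})$ half-edges on average, allowing for collisions, and changes the count by $O(D)$. By Azuma's inequality, whp each such generation grows by a factor $\nu(1+O(N^{-1/10}))$. Given $M$, take $A$ large. With probability at least $g^2-1/M$, both explorations then have $M\sqrt N$ unpaired half-edges after $\lfloor(\ell+A-1)/2\rfloor$ generations. An edge joins them except with probability $e^{-cM^2}$. Since the fraction of connected pairs tends to $g^2$, Markov's inequality completes the proof. $\Box$

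The {\em ball} $\cB_v$ is obtained by revealing the partners of all half-edges at distance less than $\rho$ from $v$. Call it {\em regular} if it is a tree whose nodes have at most $\nu^{1.1\rho}$ half-edges in total. For a regular ball, count the ordered pairs of unpaired half-edges whose connecting tree path passes through $v$ and has all degrees at most $D$. Let $Z_v$ be this count divided by $\nu^{2\rho}$. For other balls let $Z_v=0$. In the branching process, for $k_v\le D$, the corresponding variable is
\begin{equation}
\sum_{e\ne e'}W_e^{(\rho)}W_{e'}^{(\rho)}, \label{ztree}
\end{equation}
where $e,e'$ run over the half-edges of $v$.

We show that the traffic through $v$ is proportional to $Z_v$. Aldous and Bhamidi \cite{AB} proved an analogous product formula for the complete graph with random edge lengths. Here we also need to resolve the position of $v$ on the route and the losses suffered before it.

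Call $i$ a {\em middle position} if $2R\le i\le\ell-2R$. For a function $p$ of the degree with values in $[0,1]$, let $\bar p$ be its average over the $\nu L$ wedges, and define
\[
U_v^{i,p}=\sum_{\pi:\,\pi_i=v}w(\pi)\prod_{R<j<i-\rho}p(k_{\pi_j}).
\]
The sum is over admissible paths. Let $V_v$ be the number of admissible paths in the graph that contain $v$ outside the middle positions.

{\bf Lemma 3.} {\em Uniformly in $p$ and in middle positions $i$,
\begin{equation}
\frac1{N^2}\sum_v\E\left|U_v^{i,p}-\frac{TZ_v}{\nu L}\,\bar p^{\,i-\rho-R-1}\right| \label{load}
\end{equation}
is negligible. Also, $\sum_v\E V_v^2\le CR^2D^2N^3$.}

{\em Proof.} The idea is that the chance that a path is used depends only on its length and its two ends, so its middle can be exchanged freely.

(i) {\em Irregular balls.} Plant an admissible $\pi$. Every node of $\cB_{\pi_i}$ lies on $\pi$ or ends a tail of length at most $\rho$. The ball thus has at most $C\ell D\nu^\rho$ half-edges on average, and has more than $\nu^{1.1\rho}$ with negligible probability. A cycle appears before that size is reached with probability at most $N^{-1+o(1)}$. Since $w\le1$, irregular balls make a negligible contribution to (\ref{load}).

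Now condition on a regular ball $\cB=\cB_v$, and put
\[
u=\frac{Z_v}{\nu L}\bar p^{\,i-\rho-R-1},\qquad\bar u=\frac{\nu^{0.2\rho}}N .
\]
Then $u\le C\bar u$. Let $U$ be the part of $U_v^{i,p}$ that comes from paths with no bridge relative to $\cB$. Let $T_0$ be the part of $T$ that comes from paths avoiding $\cB$. By (\ref{count}), replacing $U_v^{i,p}-uT$ by $U-uT_0$ costs at most $N^{o(1)}$ in mean. It suffices to show that $\E(U-uT_0)^2/N^2$ is negligible. Expand the square as a sum over pairs of paths $(\pi,\pi')$, each belonging to $U$ or to $T_0$.

(ii) {\em Pairs that share a node outside $\cB$.} Use $w\le1$, and count $\pi'$ after planting the forest $\cB\cup\pi$. By (\ref{count}), the contribution is at most $N^{1+o(1)}$ if either path belongs to $T_0$, or if $\pi'$ has a bridge.

In the remaining case both paths pass through $v$, and at least one of the two arms of $\pi'$ from $v$ follows $\pi$ out of $\cB$. The expected number of arms of length $j$ that do so is at most $CD\nu^{j-\rho}$, by summing over the node where they leave $\pi$. For the other arms it is at most $C\nu^{1.1\rho}\nu^{j-\rho}$. The expected number of choices of $\pi$ is at most $CN\nu^{0.2\rho}$. The total is at most $CN^2D\nu^{-0.7\rho}$, a negligible multiple of $N^2$.

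(iii) {\em Only the ends matter.} For every other pair, $H=\cB\cup\pi\cup\pi'$ is a forest. Its {\em frame} consists of the two lengths and of the nodes within distance $R$ of the four endpoints, together with the half-edges that the paths use there. We claim that $\E[w(\pi)w(\pi')\mid H]$ varies by $O(\rho\nu^{-\rho})$ among pairs with the same frame, whether the paths belong to $U$ or to $T_0$.

Let $H$ and $\tilde H$ have the same frame. Their numbers of edges differ by at most $4\rho$. Enlarge the smaller forest by revealing the partners of that many half-edges, chosen at new nodes of degree at most $D$. Except with probability $O(\rho\nu^{-\rho})$, the added edges are isolated edges of the enlarged forest, with ends of degree at most $\nu^\rho$. So we may assume that the two forests have equally many edges.

Take a bijection between their sets of unpaired half-edges that fixes every half-edge unpaired in both. It couples the two uniform pairings. Let $S$ consist of all nodes of $H\cup\tilde H$, except those at distance less than $R$ from an endpoint along its path. The coupled graphs coincide once $S$ is deleted.

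Add the nodes of $S$ to each forest. Each then has at most $\nu^{1.2\rho}$ half-edges, so a bridge of length at most $\ell-R/2$ exists with probability $O(\nu^{2.4\rho-R/2})$. Suppose that there is none in either graph. A path of length at most $\ell+A$ between the ends of $\pi$ then has at most one bridge. If it has none, it is $\pi$. If it has one, its stretches have total length at most $R/2+A<R$, so it avoids $S$. Thus $w(\pi)$ is determined by the frame and the graph with $S$ deleted. The same holds for $\pi'$, and the claim follows.

(iv) {\em Cancellation.} For a frame with lengths $n$ and $n'$, let
\[
t=(\nu L)^{n+n'-4R-2}L^{-n-n'} .
\]
The sum of $t$ over all frames is $O(N^4)$. A path of $T_0$ is completed by choosing $n-2R-1$ wedges, and it needs $n$ edges. A path of $U$ needs $2\rho+1$ fewer wedges and $2\rho$ fewer edges, and can cross $\cB$ in $\nu^{2\rho}Z_v$ ways. Its factors $p$ average to $\bar p^{\,i-\rho-R-1}$. The ratio of the two weighted counts is exactly $u$.

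Requiring distinct nodes removes a fraction $O(N^{-1/2})$ of the completions. So if $m\in\{0,1,2\}$ specified paths belong to $U$, the completions of the frame have total weighted probability $t(u^m+O(N^{-1/2}\bar u^m))$. By (iii), all of them carry the same expected value of $w(\pi)w(\pi')$, up to $O(\rho\nu^{-\rho})$. The main terms of $\E(U-uT_0)^2$ are proportional to $u^2-2u^2+u^2=0$. What remains is $O(N^4\bar u^2\rho\nu^{-\rho})=O(N^2\rho\nu^{-0.6\rho})$. This proves that (\ref{load}) is negligible.

(v) {\em Other positions.} There are $O(R)$ of them, so $\sum_v\E V_v\le CRN^2$. Plant an admissible path through $v$. As in (ii), the expected number of bridgeless arms of length $j$ from $v$ is at most $CD\nu^j$. Together with (\ref{count}), this bounds the conditional mean of $V_v$ by $CRD^2N$. Multiplying the two bounds gives the last claim. $\Box$

In both applications we fix $\eps$, choose $A$ by Lemma~2, and withdraw all traffic on inadmissible paths. With probability at least $1-\eps-o(1)$, this changes $\theta$ by $O(\sqrt\eps)$ and leaves a total rate $a=(1+O(\eps))g^2\gamma N$. In both we will have $\gamma R^2D^2\to0$. Since $(s-\eps)_+\le s^2/\eps$, Lemma~3 then gives
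\begin{equation}
\E\sum_v\Big(\frac{\gamma V_v}{N-1}-\eps\Big)_+=o(\gamma N). \label{ends}
\end{equation}
The errors (\ref{load}), summed over all middle positions, also contribute $o(\gamma N)$ to the total inflow. To verify the first condition in (\ref{cert}), with $O(\eps)$ in place of $\eps$, we therefore need only consider the main terms in (\ref{load}).

We argue for ties broken packet by packet. If they are broken once per pair, then, given the graph, the retained rate, the trial loss and each $I'_v$ are sums of independent terms of size at most $2/(N-1)$. Their means are the packet-by-packet values. By a variance bound and the Cauchy--Schwarz inequality, their total expected deviation is $O(\sqrt{N\ln N})=o(a)$. So (\ref{cert}) carries over.

{\em Shortest Paths.}
We prove Theorem~2 by guessing that the saturated nodes are those whose degree exceeds a value $\kappa$. Write $\Theta=\Theta_\beta(\alpha)$ and $x=(\alpha\Theta)^\beta$, so that $\Theta=1-e^{-x}$. Put $\kappa=\kappa_0x^{-1/(\lambda-3)}$ and $D=\kappa\rho$. Then
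\begin{equation}
\gamma=\alpha\gamma_{SP}=\frac{\mu x}{\bar\ell\kappa^2\Theta}, \label{gam}
\end{equation}
and $\gamma R^2D^2\to0$. Here $g=1$ and $\kappa^{\lambda-3}\asymp\ln N$. By the law of large numbers and Markov's inequality, (\ref{deg}) holds whp for any fixed $\sigma<\lambda-3$. By Chebyshev's inequality, whp
\begin{equation}
\sum_{\kappa<k_v\le D}(k_v^2-\kappa^2)\sim\frac{2c_0N\kappa^{3-\lambda}}{(\lambda-1)(\lambda-3)}=\frac{N\mu x}{\bar\ell}. \label{hubs}
\end{equation}
Fix such a degree sequence.

Take $\Lambda_v=\max(1,k_v^2/\kappa^2)$ if $k_v\le D$, and $\Lambda_v=1$ otherwise. Let $p(k)=\min(1,\kappa^2/k^2)$. Equations (\ref{gam}) and (\ref{hubs}) give $\vartheta=\Theta+O(\eps)$ and $1-\bar p\sim x/\ell$. Apply Lemma~3 at $i=\ell-2R$, once with $p$ and once with the constant function $1$. Since $\sum_vU_v^{i,1}=T$, we get $\sum_vU_v^{i,p}=e^{-x}T+o(N^2)$ whp. The positions omitted from the product can only add losses, so $\theta'\ge\Theta-o(1)$. This is the second condition in (\ref{cert}).

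For the same reason, $I'_v\le\gamma(V_v+\sum_iU_v^{i,p})/(N-1)$. Since $T\le N(N-1)$, the main term is at most
\[
(1+o(1))\frac{\gamma\ell Z_v}{\mu}\,\frac{1-e^{-x}}x=(1+o(1))\frac{Z_v}{\kappa^2}.
\]
With $m_v=\max(k_v,\kappa)$, the first condition follows whp from
\begin{equation}
\sum_v\E\big[Z_v;\,Z_v>(1+\eps)m_v^2\big]=o(N\kappa^{3-\lambda}), \label{need}
\end{equation}
because $\kappa^2a\asymp N\kappa^{3-\lambda}$.

A given regular ball is at most twice as likely as it is under sampling with replacement. So in (\ref{need}) we may replace $Z_v$ by the variable (\ref{ztree}). For a node of degree $k$, with $m=\max(k,\kappa)$, the expectation becomes $k(k-1)\Prob(\hat Z>(1+\eps)m^2)$. Here $\hat Z$ is (\ref{ztree}) with two of its variables replaced by size-biased copies $\hat W_1,\hat W_2$. If $\Sigma$ is the sum of the other $k-2$ variables, then
\[
\hat Z\le\Sigma^2+2\Sigma(\hat W_1+\hat W_2)+2\hat W_1\hat W_2 .
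\]
By (\ref{mom}), $\E\hat W_1^\sigma\le C$ and $\E\Sigma^\sigma\le Ck^\sigma$. The sum of the last two terms therefore exceeds $\eps m^2/2$ with probability at most $Ck^\sigma\kappa^{-2\sigma}$. By (\ref{mz}), $\Sigma^2$ exceeds $(1+\eps/2)m^2$ with probability at most $Ck^{\max(1,(1+\sigma)/2)}m^{-1-\sigma}$. Both bounds are at most $Ck^\sigma\kappa^{-\sigma-\min(1,\sigma)}$.

By (\ref{deg}), the left side of (\ref{need}) is thus $O(N\kappa^{-\sigma-\min(1,\sigma)})$. This is small enough when $\sigma$ is close to $\lambda-3$. Lemma~1 gives $\theta=\Theta+O(\sqrt\eps)$, and Theorem~2 follows because $\eps$ is arbitrary. $\Box$

{\em Hub Avoidance.}
After pruning, the degrees are bounded, and the busiest routers are those with unusually large neighborhoods. We prove Theorem~3 in three steps.

(1) {\em The tail of $Z$.} Let $d=K-1$, so that $1<\nu_0<d$. Put $\omega=(d/\nu_0)^2$ and $\psi(z)=-\ln\Prob(Z>z)$. We claim that for every $\eps>0$ there is a $c>0$ such that, for large $z$,
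\begin{equation}
\psi(z)\asymp z^{\ln d/\ln\omega},\qquad\psi((1+\eps)z)\ge(1+c)\psi(z). \label{tail}
\end{equation}
The corresponding asymptotics for $W$ are due to Harris \cite{Harris} and to Biggins and Bingham \cite{BB}. From them we use only that $W$ has exponential moments.

Generation $n$ of each of the at most $K$ branches has at most $d^n$ members. With probability at least $e^{-Cd^n}$ there are $K$ branches and all attain this size. Let $\bar W_1,\dots,\bar W_K$ be independent averages of $d^n$ copies of $W$, and let $P_n(u)=\Prob(\sum_{e\ne e'}\bar W_e\bar W_{e'}>u)$. Then
\[
e^{-Cd^n}P_n(u)\le\Prob(Z>\omega^nu)\le P_n(u).
\]
The rate function $\mathcal I(\xi)=\sup_{s\ge0}(s\xi-\ln\E e^{sW})$ is convex, vanishes on $[0,1]$ and is positive beyond. It is finite because $W$ is unbounded, as the lower bound above shows. By Cram\'er's theorem, $-d^{-n}\ln P_n(u)$ tends to
\[
J(u)=\min\Big\{\sum_e\mathcal I(\xi_e):\ \xi_e\ge0,\ \sum_{e\ne e'}\xi_e\xi_{e'}\ge u\Big\}.
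\]
The convergence is locally uniform, since the functions are monotone and $J$ is continuous. Convexity gives $J(t^2u)\ge tJ(u)$ for $t\ge1$, and in particular $J(u)\to\infty$. Choose $u_0$ with $J(u_0)$ much larger than $C/\eps$. Writing $z=\omega^nu$ with $u_0\le u<\omega u_0$ yields (\ref{tail}).

The first part of (\ref{tail}) gives the stated order of $\gamma_{HA}$. The second gives, with $z=z_N$ and a new $c>0$,
\begin{equation}
\begin{aligned}
\Prob(Z>(1-\eps)z)&\ge(\ln N)^{-1+c},\\
\E(Z-(1+\eps)z)_+&\le(\ln N)^{-1-c}.
\end{aligned}\label{edge}
\end{equation}
For the last line we used H\"older's inequality and the fact that $Z$ has all moments.

(2) {\em The trial solution.} Given its degrees, the pruned graph is a configuration model. Its empirical degree law is whp within $N^{-c}$ of the pruned law. Indeed, the original degree frequencies and mean degree converge at a polynomial rate, by (\ref{mz}). Switching two edges changes at most four pruned degrees, so Azuma's inequality for pairings \cite{Wormald} applies. The largest component has $(g+o(1))N$ nodes whp, and every other has $o(N)$ \cite{JL}. Lemmas 2 and 3 therefore hold with $D=K$.

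For a uniformly chosen $v$, couple $\cB_v$ with the limiting branching process. By (\ref{mom}), and because irregular balls have negligible probability, $\E|Z_v-Z|$ is negligible. Hence (\ref{edge}) holds for $Z_v$ as well, after decreasing $c$.

Let $Q=\{v:Z_v>(1-\eps)z\}$. Then $\E|Q|\ge N(\ln N)^{-1+c}$. A switch changes $|Q|$ by at most $N^{o(1)}$, so $|Q|\sim\E|Q|$ whp.

Plant a uniformly chosen admissible path of a given length. Up to an event of probability $O(N^{-1/2})$, its wedges are independent and the trees of depth $\rho$ hanging from them are independent branching processes. In this coupling the events $\{\pi_i\in Q\}$ at middle positions form a stationary $2\rho$-dependent sequence. Counting the paths through each ball, as in step (iv) above, shows that their probability is
\[
q\sim\frac1{\nu L}\E\sum_{v\in Q}Z_v\ge\frac{(1-\eps)z\,\E|Q|}{\nu L}.
\]
In particular $q\ell\ge(\ln N)^c$ for large $N$.

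Write $\Theta=\Theta_1(\alpha)$, $x=\alpha\Theta$ and $\eta=x/(q\ell)$. Take $\Lambda_v=e^\eta$ on $Q$ and $\Lambda_v=1$ elsewhere. The number of visits to $Q$ in an interval of middle positions has variance $O(\rho q\ell)$. Since $\eta^2\rho q\ell\to0$ and $\eta R\to0$, Chebyshev's inequality on a finite grid of positions shows that whp
\begin{equation}
\Big|\sum_{j<i}\ln\Lambda_{\pi_j}-\frac{xi}\ell\Big|\le\eps\quad\text{for all }i\le n. \label{lin}
\end{equation}
The expected number of admissible paths in the graph that violate (\ref{lin}) is thus $o(N^2)$. Withdraw their traffic as well.

(3) {\em Verification.} By (\ref{lin}), $\theta'=1-e^{-x}+O(\eps)=\Theta+O(\eps)$. The total rate is $a=(1+O(\eps))\alpha\nu L/(z\ell)$, so
\[
\vartheta=\frac{(e^\eta-1)|Q|}{a}\le(1+O(\eps))\frac x\alpha=\Theta+O(\eps).
\]
This is the second condition in (\ref{cert}). By (\ref{lin}) and Lemma~3 with $p=1$, the main term of $I'_v$ is at most
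\[
(1+O(\eps))\,\frac{\alpha Z_v}z\int_0^1e^{-xs}ds\le(1+O(\eps))\frac{Z_v}z,
\]
because $\alpha\int_0^1e^{-xs}ds=\min(\alpha,1)$. By (\ref{edge}), the mean of $\sum_v(Z_v/z-1-\eps)_+$ is $o(N/(z\ell))=o(a)$. This gives the first condition whp, and Lemma~1 proves part (a).

The pairs left out in (a) carry a fraction $1-g^2+o(1)$ of the traffic. By (\ref{contr}), the order parameter of the full protocol satisfies
\[
\big|\sqrt{1-\theta}-g\sqrt{1-\Theta}\big|\le\sqrt{1-g^2}+o(1).
\]
Hence $|\theta-\Theta|\le2(\sqrt{1-g^2}+1-g)+o(1)$, which is below $4\sqrt{1-g^2}$ for large $N$. As $K\to\infty$, the number of ancestors and the offspring number are at least two with probability tending to one. So $g\to1$, and Theorem~3 is proved. $\Box$

Two comparisons show what HA achieves. The first is a Moore-type bound on the throughput of any static protocol. Charge $\ln(2k_v)$ each time $v$ forwards a packet. The sum of $e^{-\text{cost}}$ over the paths from one source is at most $\sum_{n\ge1}2^{-n}=1$, so at most $\sqrt N$ destinations cost less than $\frac12\ln N$. The network can spend at most $N\ln(2\langle k\rangle)$ per step, where $\langle k\rangle$ is its mean degree. Hence
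\[
\gamma(1-\theta)\le\frac{2\ln(2\langle k\rangle)}{\ln N}+\frac{\sqrt N}{N-1}.
\]
By Theorem~3, HA with a large fixed cutoff delivers most of its traffic at $\gamma=\gamma_{HA}$, which is within a factor $O((\ln\ln N)^2)$ of this limit.

The second concerns SP routing for $2<\lambda<3$. Typical distances are then $O(\ln\ln N)$ \cite{HHZ}. Paths of that length forwarded only by degrees below $\Delta=e^{\sqrt{\ln N}}$ reach $o(N)$ nodes from any source. Almost all SP traffic must therefore pass through one of the $O(N/\Delta)$ nodes of degree at least $\Delta$. So $1-\theta\le o(1)+O(1/(\gamma\Delta))$, and at $\gamma=\gamma_{HA}$ SP delivers a vanishing fraction of the traffic.

In summary, the Erd\H{o}s--R\'enyi curve bounds the congestion of every statically routed network in this model. On random scale-free networks of minimum degree at least three, Eq.~(\ref{eos}) is the exact limiting law for SP routing with $\lambda>3$, and for HA with a fixed cutoff when only the pairs that can avoid the hubs communicate. These are large-$N$ statements with logarithmic scales, and they need not be accurate at simulated sizes. The form of the SP curve for $2<\lambda\le3$ remains open.

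\end{document}
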